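# The Price of Commitment: Sharp High-Confidence Bounds for Costly Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which a reward is seen only if the learner pays an action-dependent cost. Schur, Lago and Fiez [2026] showed that two-phase policies, which buy observations and then repeat one action, lose nothing in expected regret. Their upper bounds, however, hold with high probability. We show that the reduction fails under that criterion, and we measure the loss.

Fix a continuous finite-rank kernel on a compact action set (for example, any kernel on a finite set), a positive continuous cost, and Gaussian noise. Let the horizon $T$ grow and the failure probability $\delta$ vanish, with $\log(1/\delta)=o(T)$. We determine the optimal regret guarantee, including its leading constant. It is attained by dividing the unobserved rounds among several actions. Two-phase policies lose a factor of at most $2^{2/3}$, and exactly this factor when there are two actions. On finite action sets, they are strictly suboptimal for every nonconstant kernel with constant diagonal. For $K$ independent arms of equal cost, with $T\to\infty$ first, the factor is $1+(\log K+O(1))/(3\sqrt K)$.

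## 1 INTRODUCTION

An advertiser may pay for a trial of several campaigns and then spend the rest of its budget without further measurement. A company may pay experts to grade several language models and then serve users without grading. Both must decide what to deploy once measurement ends. They can deploy the apparent winner alone, or divide traffic among the plausible winners. Dividing traffic has the same expected reward as a suitable lottery over the candidates. It carries less risk when the trial was misleading.

Bandits with Costly Reward Observations (BwCRO) model such problems by adding observation costs to the regret [Tucker et al., 2023]. The minimax regret then grows as $T^{2/3}$. Schur et al. [2026] extend the model to correlated actions with different costs. They reduce expected regret minimization to two-phase policies and give a two-phase algorithm whose regret is $O((\beta_T\Gamma_T(c))^{1/3}T^{2/3})$ with high probability. Here $\beta_T$ is a confidence parameter and $\Gamma_T(c)$ is their cost-adjusted information gain.

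Their reduction and lower bounds concern the mean of the regret, while their upper bounds concern its quantiles. We ask how small a high-probability guarantee can be, and whether a two-phase policy can attain it.

**Contributions.** We give three results. Each concerns a fixed finite-rank problem with positive costs and Gaussian noise of variance $\sigma^2$, in the limit $T\to\infty$, $\delta\to0$, $\log(1/\delta)=o(T)$.

First, the smallest regret that can be guaranteed with probability $1-\delta$ is
$$(3+o(1))\Big(\tfrac12\,\mathsf P\,\sigma^2\log(1/\delta)\Big)^{1/3}T^{2/3},$$
where $\mathsf P$ is the cost of enclosing the optimal actions in a confidence ellipsoid of unit radius.

Second, the best two-phase guarantee is larger by a factor of at most $2^{2/3}$. Equality holds for two actions, and the factor exceeds one for every nonconstant kernel with constant diagonal on a finite set. This determines the best constants in a bound based on $\Gamma_T(c)$, both with and without commitment.

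Third, for $K$ independent arms of equal cost, the factor is $1+(\log K+O(1))/(3\sqrt K)$. Comparing with a fixed reference instance, as in our other lower bounds, misses the logarithm. We obtain it from a reference environment in which an arm deteriorates as it is examined.

## 2 PROBLEM SETTING

Let $\mathcal X$ be a compact metric space, possibly finite. Let $k(x,x')=\phi(x)^\top\phi(x')$, where $\phi:\mathcal X\to\mathbb R^d$ is continuous and nonconstant and its image spans $\mathbb R^d$. Write $\kappa=\max_x\|\phi(x)\|$. The reward function is $f_\theta(x)=\phi(x)^\top\theta$ with $\|\theta\|\le B$, for a fixed $B>0$. Equivalently, $\|f_\theta\|_k\le B$. Its gaps and optimal actions are
$$\Delta_\theta(x)=\max_{x'}f_\theta(x')-f_\theta(x),\qquad \mathcal X_\theta=\{x:\Delta_\theta(x)=0\}.$$

**Costly observations.** The cost $c:\mathcal X\to(0,\infty)$ is known and continuous, with extremes $c_{\min}$ and $c_{\max}$. In round $t$, a possibly randomized policy chooses $x_t\in\mathcal X$ and $d_t\in\{0,1\}$. If $d_t=1$, it receives the *label* $f_\theta(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard normal variables. Its regret is
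$$R_T(\theta)=\sum_{t=1}^T\big[\Delta_\theta(x_t)+d_t\,c(x_t)\big].$$
We call $\sum_td_tc(x_t)$ the *bill*. A policy is *two-phase* if it buys a label in every round up to a stopping time and afterwards repeats one action without labels.

**High-confidence regret.** Define
$$\mathcal R_T=\inf\Big\{r:\ \text{some policy satisfies }\sup_{\|\theta\|\le B}\mathbb P_\theta\big(R_T(\theta)>r\big)\le\delta\Big\}.$$
Define $\mathcal R_T^{\rm com}$ in the same way using two-phase policies only. Put
$$L=\log(1/\delta),\qquad U_T=(\sigma^2L/2)^{1/3}\,T^{2/3}.$$
**All limits keep $(\mathcal X,k,c,B,\sigma)$ fixed and take $T\to\infty$ with $L\to\infty$ and $L=o(T)$.** The choice $\delta=1/T$ is an example.

The reduction of Schur et al. [2026, Lemma 1] has two steps. It first moves all labeled rounds to the front, which preserves the distribution of the regret. It then replaces the unlabeled actions by one of them, drawn at random, which preserves the mean. The ratio $\mathcal R_T^{\rm com}/\mathcal R_T$ measures what is lost by insisting on a single final action.

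## 3 PRELIMINARIES

**Designs.** A *design* is a finitely supported nonnegative measure $\mu$ on $\mathcal X$ for which $V_\mu=\int\phi\phi^\top d\mu$ is invertible. Write $\mu(g)=\int g\,d\mu$ and $|v|_\mu^2=v^\top V_\mu^{-1}v$. For nonempty compact $S\subseteq\mathcal X$, let
$$\operatorname{rad}_\mu(S)=\min_{z\in\mathbb R^d}\max_{x\in S}|\phi(x)-z|_\mu .$$
For a distribution $p$ on $\mathcal X$, let $\bar p=\mathbb E_p\phi(x)$ and $\operatorname{Var}_\mu(p)=\mathbb E_p|\phi(x)-\bar p|_\mu^2$.

**Definition 1 (Enclosing prices).** *Let*
$$P(\theta)=\inf_\mu\ \mu(c+\Delta_\theta)\,\operatorname{rad}_\mu(\mathcal X_\theta)^2,$$
$$P_1(\theta)=\inf_\mu\ \mu(c+\Delta_\theta)\,\min_{\hat x\in\mathcal X}\max_{x\in\mathcal X_\theta}|\phi(x)-\phi(\hat x)|_\mu^2 .$$
*Let $\mathsf P$ and $\mathsf P_1$ be their suprema over $\|\theta\|\le B$.*

Each label is charged its cost plus the reward lost in obtaining it. The prices differ only in whether the center of the ellipsoid must be an action. Both are finite. Both are positive, because $V_\mu\preceq\kappa^2\mu(\mathcal X)I$ and $\phi$ is nonconstant.

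The next lemma shows that the radius controls the loss of a well-chosen allocation, whatever the estimate of $\theta$ is.

**Lemma 1 (Splitting).** *Let $\varrho=\operatorname{rad}_\mu(S)$, and let $p$ range over distributions on $S$.*

*(a) We have $\varrho^2=\max_p\operatorname{Var}_\mu(p)$. Under any maximizer, $|\phi(x)-\bar p|_\mu=\varrho$ almost surely.*

*(b) Suppose $\varrho,\omega>0$ and $p$ maximizes $\hat\theta^\top\bar p+\frac{\omega}{2\varrho}\operatorname{Var}_\mu(p)$. Then $\max_{x\in S}\theta^\top(\phi(x)-\bar p)\le\omega\varrho$ whenever $(\theta-\hat\theta)^\top V_\mu(\theta-\hat\theta)\le\omega^2$.*

Call a problem *nonsingular* if $\mathcal X=\{1,\dots,K\}$ and the kernel matrix is invertible. This covers independent arms, and RBF or Matérn kernels on distinct points. In this case we write $c_i=c(i)$ and $\bar c=\sum_ic_i$.

**Corollary 2.** *In a nonsingular problem,*
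$$\mathsf P=\max_q\Big(\sum_i\sqrt{c_iq_i(1-q_i)}\Big)^2,\qquad \bar c-c_{\max}\le\mathsf P\le\bar c-c_{\min},$$
*where $q$ ranges over probability vectors. Moreover, $\mathsf P_1\ge\min_a(\sqrt{c_a}+\sqrt{\bar c-c_a})^2>\bar c$. If all costs equal $c$, then $\mathsf P=(K-1)c$ and $\mathsf P_1=(1+\sqrt{K-1})^2c$.*

**Scales.** For a constant $s>0$, we measure rewards in units of $\varepsilon$ and labels in units of $N$, where
$$\varepsilon=(4s\sigma^2L/T)^{1/3},\qquad N=2\sigma^2L/\varepsilon^2. \tag{1}$$
Then $T\varepsilon=2sN$ and $sN=s^{1/3}U_T$. Also $\varepsilon\to0$, $L=o(N)$ and $N=o(T)$.

## 4 THEORETICAL GUARANTEES

We first treat unrestricted policies, and then two-phase policies. Complete proofs are in the Appendix.

### 4.1 SPLITTING THE UNLABELED ROUNDS

**Algorithm 1** `Label-then-Split`

**Require:** the scales (1) with $s=1$; the finite list of pairs $(\mu,S)$ built in Appendix A.3 for a tolerance $\eta>0$.

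1. Buy $O(L)$ pilot labels and use them to select a pair $(\mu,S)$.
2. Label each $x$ in the support of $\mu$ another $\lceil N\mu(x)\rceil$ times. Let $\hat\theta$ be the least-squares estimate from these labels.
3. Set $\omega=\sigma\big(\sqrt d+\sqrt{2\log(2/\delta)}\big)/\sqrt N$ and take $p$ from Lemma 1(b). If $\operatorname{rad}_\mu(S)=0$, take any $p$ on $S$.
4. Reduce $p$ to at most $d+1$ atoms without changing $\bar p$. Divide the remaining rounds in these proportions, and buy no more labels.

**Theorem 3.** *For every $\eta>0$ and uniformly over $\|\theta\|\le B$, Algorithm 1 satisfies $R_T(\theta)\le(3\mathsf P^{1/3}+\eta+o(1))U_T$ with probability at least $1-\delta$.*

*Proof sketch.* Step 2 contributes about $N\mu(c+\Delta_\theta)$. By Lemma 1, the remaining rounds contribute at most about $2N\operatorname{rad}_\mu(S)$. Optimizing the shape and mass of $\mu$ gives the bound.

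After the pilot, the algorithm buys all its labels in one batch. Further adaptivity cannot improve the constant.

**Theorem 4 (Lower bound for all policies).** *We have $\liminf\mathcal R_T/U_T\ge3\mathsf P^{1/3}$. Consequently, $\mathcal R_T/U_T\to3\mathsf P^{1/3}$.*

### 4.2 RESULTS FOR TWO-PHASE POLICIES

Suppose the data place the difference between two rewards in $[-\omega,\omega]$. An even split risks $T\omega/2$, while committing risks $T\omega$. Tossing a coin before committing does not close this gap, since both outcomes are far more likely than $\delta$.

**Theorem 5 (Price of commitment).**

*(i) In every problem, $\limsup\mathcal R_T^{\rm com}/\mathcal R_T\le2^{2/3}$.*

*(ii) In every problem, $\liminf\mathcal R_T^{\rm com}/U_T\ge3\mathsf P_1^{1/3}$.*

*(iii) If $|\mathcal X|=2$, then $\mathcal R_T^{\rm com}/\mathcal R_T\to2^{2/3}$.*

*(iv) If $\mathcal X$ is finite and $k(x,x)$ is constant, then $\liminf\mathcal R_T^{\rm com}/\mathcal R_T>1$.*

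**Remark 1.** Some geometric assumption is needed for strictness. If $\phi(\mathcal X)$ is convex, then $\bar p$ is the feature vector of an action. Algorithm 1 can commit to that action, and the ratio tends to one.

**Comparison to Schur et al. [2026].** Their complexity measure is $\Gamma_T(c)=\int_0^{c_{\max}}\gamma_T(\{c\ge v\})\,dv$. Here $\gamma_T(S)$ is the supremum of $\frac12\log\det(I+\sigma^{-2}G)$ over kernel matrices $G$ of $T$ points from $S$.

**Corollary 6.** *Let $G_T=(\sigma^2L\,\Gamma_T(c)/\log T)^{1/3}T^{2/3}$. In every problem of Section 2,*
$$\limsup\mathcal R_T/G_T\le3,\qquad \limsup\mathcal R_T^{\rm com}/G_T\le3\cdot2^{2/3}.$$
*Both constants are attained. In every nonsingular problem, $\lim\mathcal R_T/G_T<3<\liminf\mathcal R_T^{\rm com}/G_T$.*

Thus, in our regime, the product $\beta_T\Gamma_T(c)$ in their Theorem 4 can be replaced by $L\,\Gamma_T(c)/\log T$, using a different algorithm. For independent arms, the resulting bound $3G_T$ is beaten by splitting and is out of reach of every two-phase policy.

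They also ask whether $\Gamma_T(c)$ is optimal for general kernels, and suggest that smooth costs may make it so. For high-confidence regret, bounds on the derivatives of the cost are not enough.

**Example 1.** Take the linear kernel on the unit circle, with $c(x)=\zeta+(2x_1x_2)^2$ and $\zeta>0$. Every $\theta\ne0$ has one optimal action, so $P(\theta)=0$. Unit masses at $(1,0)$ and $(0,1)$ give $\mathsf P=P(0)\le2\zeta$. Every nonempty superlevel set of $c$ spans the plane, so $\Gamma_T(c)\sim(1+\zeta)\log T$ by Appendix A.6. Hence $\lim\mathcal R_T/G_T\le3\zeta^{1/3}$, although the derivatives of $c$ do not depend on $\zeta$.

### 4.3 RESULTS FOR MANY ARMS

Consider a nonsingular problem. Let $w_i=c_i/\bar c$, with minimum $\underline w$ and maximum $\overline w$, and put $\psi(w)=\sqrt w\log(1/w)$.

A split averages out the estimation errors of the arms it uses. A committing policy must instead measure one arm very accurately. That arm may disappoint during the measurement, forcing the policy to start again. The following algorithm tolerates a decline that is logarithmic in the effort already spent.

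**Algorithm 2** `Probation`

**Require:** the scales (1) with $s=\bar c$; a tolerance $\eta>0$; $h=1/J$ for an integer $J\ge2$.

Set $\alpha=\sqrt{\overline w}$, and let $M$ be the least multiple of $h$ with $M\ge1/\alpha$. A *block* consists of $\lceil hN\rceil$ labels of one arm and has *mass* $h$.

1. Label each arm $\lceil8\sigma^2\eta^{-2}\log(4K/\delta)\rceil$ times. Discard arms whose sample mean is more than $\eta$ below the largest. Do not reuse these labels.
2. Give each remaining arm $J$ blocks. Let $m_i$ denote its current mass and $\varepsilon y_i$ its current sample mean.
3. Select a remaining arm $i$ maximizing $y_i+\alpha\log m_i$. If $m_i=M$, commit to it. Otherwise give it one more block and repeat this step.

**Theorem 7.** *In every nonsingular problem, Algorithm 2 with $\eta,h\downarrow0$ yields*
$$\limsup\frac{\mathcal R_T^{\rm com}}{\bar c^{1/3}U_T}\le3+\psi(\overline w)+2\sqrt{\overline w}.$$

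*Proof sketch.* With probability $1-\delta$, the total squared error of all block means is bounded. An arm abandoned after a long examination has inconsistent block means, which use up part of this bound. Less is then available to conceal a good arm. The resulting saving offsets the cost of the abandoned labels.

The logarithmic allowance is necessary.

**Theorem 8 (Lower bound for many arms).** *In every nonsingular problem with $\overline w\le1/4$,*
$$\liminf\frac{\mathcal R_T^{\rm com}}{\bar c^{1/3}U_T}\ge3+\psi(\underline w)-8\sqrt{\underline w}-3\overline w .$$

*Proof sketch.* We run the policy in an artificial environment. Once an arm has received $5N$ labels, each further label has a mean slightly below the average of its previous means. Measuring any arm accurately then makes it look worse by a logarithmic amount. We choose the rate of decline so that trying other arms does not help. The resulting data remain sufficiently likely under some stationary instance.

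Theorems 4, 7 and 8, together with $\mathsf P=(1-1/K)\bar c$ for equal costs, give the following.

**Corollary 9.** *In a nonsingular problem with $K\ge4$ arms of equal cost, the lower and upper limits of $\mathcal R_T^{\rm com}/\mathcal R_T$ are both*
$$1+\frac{\log K+O(1)}{3\sqrt K},$$
*with an absolute implied constant.*

By comparison, Theorem 5(ii) gives only $(1+1/\sqrt{K-1})^{2/3}$.

## 5 RELATED WORK

The closest work is Schur et al. [2026], which builds on Tucker et al. [2023]. Paid observations also appear in Seldin et al. [2014]. Linear partial monitoring [Kirschner et al., 2023] and the decision-estimation framework [Chen et al., 2024] give rates for broad classes of problems. Ma and Scarlett [2026] prove information-gain lower bounds for general kernels with free observations. These results do not identify leading constants. Bongole et al. [2025] develop lower bounds for minimax quantiles in interactive problems, and recover the order $\sqrt{T\log(1/\delta)}$ for two free arms.

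Two-phase policies are closely related to best-arm identification. Adusumilli [2022] solves a two-armed minimax problem with sampling costs in expectation, and Harding and Kandasamy [2025] study cost-penalized identification with more arms. Hassidim et al. [2020] find the leading constant for approximate identification by elimination algorithms with many arms. Corollary 9 concerns the next term, for all two-phase policies. Designs for linear identification usually control pairwise differences [Fiez et al., 2019], whereas splitting leads to a radius.

That dividing a population can reduce worst-case regret is known in treatment choice [Manski, 2009], and fractional rules are optimal for certain nonlinear functions of regret [Kitagawa et al., 2022]. The two-action intuition in Section 4.2 is theirs. Lemma 1(a) is the classical duality for enclosing balls [Elzinga and Hearn, 1972].

Section 4.3 adapts an idea from infinite-armed exploration. Grossman and Moshkovitz [2016] and Gong and Sellke [2023] use rejection thresholds that fall logarithmically with the sample count. Gong and Sellke also prove a lower bound by making arms deteriorate. Time-varying reference distributions appear in Komiyama et al. [2022] as well. Our addition is to balance the likelihood spent on deterioration against both the bill and the uncertainty about the other arms.

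## 6 CONCLUSION AND FUTURE WORK

For fixed finite-rank problems with positive costs and Gaussian noise, we found the exact asymptotic high-confidence regret of costly bandits. Commitment to one action is free in expectation, but it increases this regret by a factor as large as $2^{2/3}$. We have not determined the exact two-phase constant for a fixed number $K\ge3$ of independent arms. Our bounds for many arms also leave a gap when costs are unequal. Fixed $\delta$ and infinite-rank kernels remain outside our analysis.

## References

K. Adusumilli. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841, 2022.

R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808, 2025.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

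D. J. Elzinga and D. W. Hearn. The minimum covering sphere problem. *Management Science*, 19, 1972.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv preprint, 2023.

O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. *FOCS*, 2016.

M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.

A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. *NeurIPS*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 24, 2023.

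T. Kitagawa, S. Lee, and C. Qiu. Treatment choice with nonlinear regret. arXiv:2205.08586, 2022.

J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

C. F. Manski. Diversified treatment under ambiguity. *International Economic Review*, 50, 2009.

F. Schur, J. Lago, and T. Fiez. The price of knowledge: Optimal algorithms for costly bandits. 2026.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

A. D. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.

## A PROOFS

Fix a design $\nu$ with unit masses on $d$ actions whose features form a basis. We use three standard facts:

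- $a+2b\ge3(ab^2)^{1/3}$ for $a,b\ge0$, with equality when $a=b$.
- $|\Delta_\theta(x)-\Delta_{\theta'}(x)|\le2\kappa\|\theta-\theta'\|$.
- A standard normal vector in $\mathbb R^n$ has norm at most $\sqrt n+\sqrt{2t}$ with probability at least $1-e^{-t}$.

### A.1 PROOF OF LEMMA 1

Maximizers exist by compactness. Since the mean minimizes expected squared distance, $\operatorname{Var}_\mu(p)\le\varrho^2$ for every $p$. The derivative of the variance as $p$ moves toward the point mass at $x$ is
$$|\phi(x)-\bar p|_\mu^2-\operatorname{Var}_\mu(p).$$
At a maximizer of the variance, this is nonpositive for every $x\in S$. Hence $\varrho^2\le\operatorname{Var}_\mu(p)$. The derivative has mean zero under $p$, so it vanishes almost surely. This proves (a).

In (b), fix $x\in S$ and put $v=\phi(x)-\bar p$. First-order optimality gives
$$\hat\theta^\top v+\frac{\omega}{2\varrho}|v|_\mu^2\le\frac{\omega}{2\varrho}\operatorname{Var}_\mu(p)\le\frac{\omega\varrho}2 .$$
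Therefore
$$\theta^\top v\le\hat\theta^\top v+\omega|v|_\mu\le\hat\theta^\top v+\frac\omega{2\varrho}|v|_\mu^2+\frac{\omega\varrho}2\le\omega\varrho.\qquad\square$$

### A.2 PROOF OF COROLLARY 2

The features form a basis. Writing $m_i=\mu(i)$, we get $|\sum_ia_i\phi(i)|_\mu^2=\sum_ia_i^2/m_i$, and hence
$$\operatorname{Var}_\mu(q)=\sum_iq_i(1-q_i)/m_i .$$
This is concave in $q$ and convex in $m$. Normalize $\mu(c+\Delta_\theta)=1$. Lemma 1(a), Sion's minimax theorem and Cauchy–Schwarz give
$$P(\theta)=\max_{q\text{ on }\mathcal X_\theta}\Big(\sum_i\sqrt{c_iq_i(1-q_i)}\Big)^2,$$
since $\Delta_\theta$ vanishes on $\mathcal X_\theta$. The largest value occurs at $\theta=0$. Cauchy–Schwarz bounds the objective by $\sum_ic_i(1-q_i)\le\bar c-c_{\min}$. The choice $q_i=c_i/\bar c$ gives at least $\bar c-c_{\max}$.

For $P_1(0)$, fix the center $a$ and let $m=\min_{j\ne a}m_j$. The objective is at least
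$$\big((\bar c-c_a)m+c_am_a\big)\big(1/m+1/m_a\big)\ge(\sqrt{\bar c-c_a}+\sqrt{c_a})^2 .$$
For the matching upper bound with equal costs, suppose $\theta$ has $n\ge2$ optimal arms. Give one of them mass $\sqrt{n-1}$, the others mass one, and all suboptimal arms vanishing mass. This shows $P_1(\theta)\le(1+\sqrt{n-1})^2c$. If $n=1$, then $P_1(\theta)=0$. $\square$

### A.3 PROOF OF THEOREM 3

**The list.** Multiplying a design by $t$ multiplies its cost by $t$ and its radius by $t^{-1/2}$. So for each $\vartheta$ with $\|\vartheta\|\le B$ there is a design $\mu$ satisfying
$$\mu(c+\Delta_\vartheta)+2\operatorname{rad}_\mu(\mathcal X_\vartheta)<3\mathsf P^{1/3}+\eta .$$
By compactness, the inequality persists when $\mathcal X_\vartheta$ is replaced by $S=\{\Delta_\vartheta\le\gamma\}$ for a small $\gamma>0$. By continuity of the gaps, there is an open ball $O$ centered at $\vartheta$ such that
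$$\mathcal X_\theta\subseteq S\quad\text{and}\quad\mu(c+\Delta_\theta)+2\operatorname{rad}_\mu(S)<3\mathsf P^{1/3}+\eta\qquad\text{for all }\theta\in O. \tag{2}$$
Choose finitely many such triples $(\mu,S,O)$ whose concentric balls of half the radius cover the parameter set. Let $\zeta$ be the smallest of these half-radii. None of these choices depends on $T$.

**The pilot.** Label each action in the support of $\nu$ a total of $O(L)$ times, and project the least-squares estimate onto the parameter set. With a suitable constant, its error is at most $\zeta$ with probability at least $1-\delta/2$. Select a triple whose half-radius ball contains the estimate. On this event, (2) holds for the true $\theta$. The pilot has regret $O(L)=o(N)$.

**The remaining rounds.** The information matrix in Step 2 dominates $NV_\mu$. Conditionally on the pilot, therefore, $(\theta-\hat\theta)^\top V_\mu(\theta-\hat\theta)\le\omega^2$ with probability at least $1-\delta/2$. Note that $\omega=(1+o(1))\varepsilon$.

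Step 4 is possible by Carathéodory's theorem, and all rounding adds $O(1)$ regret. On both events, Lemma 1(b) gives
$$R_T(\theta)\le N\mu(c+\Delta_\theta)+T\omega\operatorname{rad}_\mu(S)+o(N).$$
If the radius is zero, every action in $S$ is optimal and the same bound holds. Now use (2), $T\varepsilon=2N$ and $N=U_T$. $\square$

### A.4 PROOF OF THEOREM 4

All our lower bounds use the following lemma. Fix $s>0$ and $\lambda\in(0,1)$, and define $\varepsilon,N$ by (1) with $\lambda L$ in place of $L$. We still have $T\varepsilon=2sN$, and now $sN=(\lambda s)^{1/3}U_T$.

A *run* is a sequence $(x_t,d_t)_{t\le T}$. A *script* assigns to each labeled round a number $g_t$, as a measurable function of the run up to and including that round. Given a run and $u\in\mathbb R^d$, define the *energy*
$$\mathcal E(u)=\frac1N\sum_{t:d_t=1}\big(\phi(x_t)^\top u-g_t\big)^2 .$$

**Lemma 10.** *Fix $\|\theta_0\|<B$ and constants $A,v>0$. Suppose that, for all large $T$, there is a script with the following property. For every run with bill less than $vsN$, some $u$ satisfies*
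$$\|u\|\le A,\qquad\mathcal E(u)\le1,\qquad R_T(\theta_0+\varepsilon u)\ge vsN .$$
*Then $\liminf\mathcal R_T/(sN)\ge v$. If the property holds for two-phase runs, then $\liminf\mathcal R_T^{\rm com}/(sN)\ge v$.*

*Proof.* Suppose instead that, along a subsequence, policies guarantee $r=(v-\zeta)sN$ for a fixed $\zeta\in(0,v)$. Modify each policy so that it stops labeling and commits whenever the next label would take its bill above $r$. This changes only runs whose regret already exceeded $r$, and it preserves the two-phase property. Every run now has bill at most $r$, and hence at most $vsN/c_{\min}$ labels.

On these runs, $\sqrt{\mathcal E(u)}$ is Lipschitz in $u$ with constant $\kappa\sqrt{vs/c_{\min}}$. Also $R_T(\theta_0+\varepsilon u)/(sN)$ is Lipschitz with constant $4\kappa$. Fix $\lambda_1\in(\lambda,1)$. There is thus a finite net $\mathcal N$ of the ball of radius $A$, independent of $T$, such that every run belongs to one of the events
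$$F_u=\{\mathcal E(u)\le\lambda_1/\lambda,\ \ R_T(\theta_0+\varepsilon u)>r\},\qquad u\in\mathcal N .$$

Let $\mathbb Q$ be the law of the interaction when the labels are $f_{\theta_0}(x_t)+\varepsilon g_t+\sigma\xi_t$. Choose $u\in\mathcal N$ with $\mathbb Q(F_u)\ge1/|\mathcal N|$. Put $\theta=\theta_0+\varepsilon u$, which is admissible for large $T$. With $a_t=d_t\,\varepsilon(\phi(x_t)^\top u-g_t)/\sigma$,
$$\log\frac{d\mathbb P_\theta}{d\mathbb Q}=\sum_ta_t\xi_t-\frac12\sum_ta_t^2,\qquad\sum_ta_t^2=2\lambda L\,\mathcal E(u).$$

Each $a_t$ is determined before $\xi_t$ is drawn. Let $Z$ be the martingale $\sum_ta_t\xi_t$, stopped just before $\sum_ta_t^2$ would exceed $2L$. Then $\mathbb E_{\mathbb Q}Z^2\le2L$, and $Z$ is the full sum on $F_u$. Chebyshev's inequality gives $\mathbb Q(Z<-2\sqrt{L|\mathcal N|})\le1/(2|\mathcal N|)$. Consequently,
$$\mathbb P_\theta\big(R_T(\theta)>r\big)\ge\frac1{2|\mathcal N|}\exp\big(-\lambda_1L-2\sqrt{L|\mathcal N|}\big)>e^{-L}$$
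for large $T$. This contradicts the guarantee. $\square$

To prove Theorem 4, take $s=1$ and $g_t=0$. Fix $\|\theta_0\|<B$ and $\eta>0$. Given a run with $n(x)$ labels at each $x$, put
$$\mu=n/N+\eta\nu,\qquad z=\frac1T\sum_t\phi(x_t).$$
Choose $x\in\mathcal X_{\theta_0}$ maximizing $|\phi(x)-z|_\mu$. Choose $u$ with $u^\top V_\mu u\le1$ and $u^\top(\phi(x)-z)=|\phi(x)-z|_\mu$. Then $\mathcal E(u)\le1$ and $\|u\|\le A:=(\eta\lambda_{\min}(V_\nu))^{-1/2}$.

Comparing each played action with $x$ gives
$$R_T(\theta_0+\varepsilon u)\ge\sum_t\big[\Delta_{\theta_0}(x_t)+d_tc(x_t)\big]+T\varepsilon\,u^\top(\phi(x)-z).$$
Dropping the gaps of unlabeled rounds yields
$$\frac{R_T(\theta_0+\varepsilon u)}N\ge\mu(c+\Delta_{\theta_0})+2\max_{x\in\mathcal X_{\theta_0}}|\phi(x)-z|_\mu-\eta\,\nu(c+\Delta_{\theta_0}). \tag{3}$$
The first two terms sum to at least $3P(\theta_0)^{1/3}$. Apply Lemma 10 and let $\eta\downarrow0$ and $\lambda\uparrow1$. We obtain $\liminf\mathcal R_T/U_T\ge3P(\theta_0)^{1/3}$.

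Finally, for $t\in(0,1)$ we have $\mathcal X_{t\theta}=\mathcal X_\theta$ and $\Delta_{t\theta}=t\Delta_\theta$, so $P(t\theta)\ge tP(\theta)$. The supremum over the open ball therefore equals $\mathsf P$. The same holds for $P_1$. $\square$

### A.5 PROOF OF THEOREM 5

**(i)** Modify Algorithm 1 to commit to a maximizer $\hat x$ of $f_{\hat\theta}$ on $S$. On the events of Appendix A.3, its gap is at most
$$\omega\max_{x\in S}|\phi(x)-\phi(\hat x)|_\mu\le2\omega\operatorname{rad}_\mu(S).$$
Build the list with $4\operatorname{rad}_\mu$ in place of $2\operatorname{rad}_\mu$. The same proof gives $\limsup\mathcal R_T^{\rm com}/U_T\le3(4\mathsf P)^{1/3}$. Now use Theorem 4.

**(ii)** A two-phase run with bill $O(N)$ has $O(N)=o(T)$ labeled rounds. If it commits to $\hat x$, then $|z-\phi(\hat x)|_\mu\le A\|z-\phi(\hat x)\|=o(1)$, uniformly over such runs. The first two terms in (3) thus sum to at least $3P_1(\theta_0)^{1/3}-o(1)$. Conclude as in Appendix A.4.

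**(iii)** The radius of two points is half their distance, so $P_1(\theta)=4P(\theta)$ when both actions are optimal. Otherwise both prices vanish. Combine (i), (ii) and Theorem 4.

**(iv)** All features have norm $\kappa$. Let $D>0$ be the least Euclidean distance between distinct features. Fix $\theta$ with $P(\theta)>0$, a design $\mu$, and $\hat x\in\mathcal X$. Let $q$ maximize the variance on $\mathcal X_\theta$, and let $\varrho=\operatorname{rad}_\mu(\mathcal X_\theta)>0$.

Let $\pi$ be the $q$-probability that $\phi(x)=\phi(\hat x)$. By Lemma 1(a), the vectors $\phi(x)-\bar q$ have length $\varrho$ and mean zero. The triangle inequality gives $\pi\varrho\le(1-\pi)\varrho$, so $\pi\le1/2$. With $u=\phi(\hat x)$,
$$u^\top(\phi(\hat x)-\bar q)=\tfrac12\mathbb E_q\|\phi(\hat x)-\phi(x)\|^2\ge D^2/4,\qquad u^\top V_\mu u\le\kappa^4\mu(\mathcal X).$$
Averaging over $q$ and applying Cauchy–Schwarz gives
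$$\max_{x\in\mathcal X_\theta}|\phi(x)-\phi(\hat x)|_\mu^2\ge\varrho^2+|\phi(\hat x)-\bar q|_\mu^2\ge\varrho^2+\frac{D^4}{16\kappa^4\mu(\mathcal X)} .$$
Multiply by $\mu(c+\Delta_\theta)\ge c_{\min}\mu(\mathcal X)$. It follows that $\mathsf P_1\ge\mathsf P+c_{\min}D^4/(16\kappa^4)$. Apply (ii) and Theorem 4. $\square$

### A.6 PROOF OF COROLLARY 6

If $\phi(S)$ spans a space of dimension $n$, then $\gamma_T(S)\le\frac n2\log(1+T\kappa^2/\sigma^2)$. Sampling a basis equally gives $\gamma_T(S)\ge\frac n2\log T-O(1)$. By dominated convergence,
$$\frac{2\Gamma_T(c)}{\log T}\to W:=\int_0^{c_{\max}}\dim\operatorname{span}\{\phi(x):c(x)\ge v\}\,dv .$$
Thus $G_T\sim W^{1/3}U_T$.

We next show $\mathsf P\le W$. Fix $\theta$ with $P(\theta)>0$. Apply the theorem of Kiefer and Wolfowitz [1960] within the span of $\phi(\mathcal X_\theta)$. After rescaling, it gives a finitely supported measure $\mu$ on $\mathcal X_\theta$ such that $V_\mu$ has this span as its range, and $\phi(x)^\top V_\mu^+\phi(x)\le1$ on $\mathcal X_\theta$, with equality on the support.

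Let $V_{\mu,v}\preceq V_\mu$ be the contribution of actions with $c(x)\ge v$. Then
$$\mu(\{c\ge v\})=\operatorname{tr}(V_\mu^+V_{\mu,v})\le\operatorname{rank}V_{\mu,v}.$$
Integration gives $\mu(c+\Delta_\theta)=\mu(c)\le W$. Under the design $\mu+\eta\nu$, the set $\mathcal X_\theta$ has radius at most one. Letting $\eta\downarrow0$ gives $P(\theta)\le W$.

The two upper bounds now follow from Theorems 4 and 5(i). For $\mathcal X=\{-1,1\}$, $\phi(x)=x$ and $c\equiv1$, we have $\mathsf P=W=1$. Both constants are then attained, by Theorems 4 and 5(iii). In a nonsingular problem $W=\bar c$, and Corollary 2 gives $\mathsf P<W<\mathsf P_1$. $\square$

### A.7 PROOF OF THEOREM 7

With probability at least $1-\delta/2$, all pilot means are within $\eta/2$ of the truth. Then every optimal arm survives, and every survivor has gap at most $2\eta$. The pilot has regret $o(N)$.

**The error bound.** Put $u_i=f_\theta(i)/\varepsilon$. Generate $MJ$ blocks for each arm in advance, and denote their sample means by $\varepsilon z_{ib}$. The $z_{ib}$ are independent normal variables with means $u_i$ and variances at most $1/(2Lh)$. With probability at least $1-\delta/2$,
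$$\sum_{i,b}h(z_{ib}-u_i)^2\le E_T:=\frac{\big(\sqrt{KMJ}+\sqrt{2\log(2/\delta)}\big)^2}{2L}=1+o(1).$$
Work on both events. Let $m_i,y_i$ be the final values and $a$ the committed arm. For each survivor, let $e_i=\sum_bh(z_{ib}-y_i)^2$, summed over the blocks actually used. Put $e=\sum_ie_i$. The usual decomposition of a sum of squares gives
$$e+\sum_im_i(y_i-u_i)^2\le E_T. \tag{4}$$

**Abandoned arms.** Let $y_i(m)$ be the scaled mean at mass $m\in\{1,1+h,\dots,m_i\}$, and put $I_i(m)=y_i(m)+\alpha\log m$. We claim that $I_i(m_i)=\min_mI_i(m)$ for every survivor $i\ne a$.

Otherwise, let $m'<m_i$ be the last minimizer. When $i$ was selected at mass $m'$, all other indices were at most $I_i(m')$. Every later value of $I_i$ is strictly larger. So $i$ remained the unique leader until the end, which forces $i=a$. This proves the claim.

Fix a survivor $i\ne a$, and put $D_m=y_i(m)-y_i(m+h)$ for grid points $1\le m<m_i$. The claim says that every tail sum of $D_m-\alpha\log(1+h/m)$ is nonnegative. The weights $m$ are positive and increasing, so summation by parts gives
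$$\sum_mmD_m\ge\alpha\sum_mm\log(1+h/m)\ge\alpha(1-h/2)(m_i-1).$$
Adding a block at mass $m$ increases the residual sum of squares by
$$\frac{m(m+h)}hD_m^2\ge\frac{m^2D_m^2}h\ge2\alpha mD_m-\alpha^2h .$$
Summing over $m$ gives $e_i\ge\alpha^2(1-h)(m_i-1)$. Since $w_i\le\alpha^2$,
$$\sum_iw_im_i\le1+\alpha^2M+\frac e{1-h}. \tag{5}$$

**The committed arm.** Let $j$ be an optimal arm. If $j\ne a$, the selection rule gives $y_j-y_a\le\alpha\log M$. By (4), Cauchy–Schwarz and $m_j\ge1$,
$$\begin{aligned}2(u_j-u_a)&\le2\alpha\log M+2\sqrt{(E_T-e)(1+1/M)}\\&\le2\alpha\log M+E_T-e+1+1/M .\end{aligned}\tag{6}$$
The last bound also holds if $j=a$.

Add (5) and (6), and use $e\le E_T$ and $T\varepsilon=2sN$. Including the gaps of the labeled rounds, we get
$$\frac{R_T(\theta)}{sN}\le3+\alpha^2M+\frac1M+2\alpha\log M+\frac h{1-h}+\frac{2\eta KM}s+o(1).$$
Let $\eta,h\downarrow0$, so that $M\to1/\alpha$. The bound becomes $3+2\sqrt{\overline w}+\psi(\overline w)$. $\square$

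### A.8 PROOF OF THEOREM 8

We apply Lemma 10 with $s=\bar c$ and $\theta_0=0$. Since the features form a basis, we may specify $u$ through the values $u_i=\phi(i)^\top u$. Bounded values give a bounded vector. Write
$$w=\underline w,\qquad\psi=\psi(w),\qquad V=3+\psi,\qquad\alpha=\sqrt{3w/V},\qquad v=V-8\sqrt w-3\overline w .$$
We may assume $v>0$. Note that $V\le3+2/\mathrm e<15/4$.

**The script.** Call a label *late* if it is the $n$-th label of its arm and $n>5N$. Let $y_i$ be the average of the values $g_t$ assigned to arm $i$ so far, initially zero. Put $g_t=0$ for labels that are not late. For the $\ell$-th late label overall, taken on arm $i$, put
$$g_t=y_i-\alpha\rho_\ell,\qquad\rho_\ell=1-\frac{w\ell}{VN}.$$

Fix a two-phase run with bill less than $vsN$. Let $Nm_i$ be its label counts, so that $\sum_iw_im_i<V$. From now on, $y_i$ denotes the final average. Let $\ell_*$ be the number of late labels and put $\rho=\rho_{\ell_*}$. The bound on the bill gives $\rho\in(0,1]$.

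Let $a$ be the committed arm, and let $j$ be a least-labeled arm other than $a$. Since $(1-\overline w)m_j<V$, we have $m_j<5$, and hence $y_j=0$. Every arm other than $a$ has at least $Nm_j$ labels that are not late. Therefore
$$\sum_iw_im_i\ge(1-\overline w)m_j+V(1-\rho). \tag{7}$$

**Deterioration.** If the $n$-th label of an arm is late, it lowers that arm's average by between $\alpha\rho/n$ and $\alpha/n$. In particular, $|y_i|\le\alpha m_i/5$, which is bounded independently of $T$. Fix $\eta>0$ and take $T$ large enough that $\eta N\ge1$. If $m_a>5$, comparing the harmonic sum with an integral gives
$$-y_a\ge\alpha\rho\log\frac{Nm_a+1}{5N+1}\ge\alpha\rho\log\frac{m_a+\eta}{5+\eta}. \tag{8}$$
If $m_a\le5$, then $y_a=0$ and the final bound in (8) still holds.

**Energy.** Appending a value at distance $b$ from the current average increases the residual sum of squares by at most $b^2$. Hence
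$$\frac1N\sum_{t:d_t=1}(g_t-y_{x_t})^2\le\frac{\alpha^2}N\sum_{\ell=1}^{\ell_*}\rho_\ell^2\le\alpha^2\int_0^{\ell_*/N}(1-wt/V)^2\,dt=1-\rho^3 .$$
It follows that $\mathcal E(u)\le1-\rho^3+\sum_im_i(u_i-y_i)^2$.

Set $u_i=y_i$ for $i\notin\{j,a\}$. Choose $u_j,u_a$ to maximize $u_j-u_a$ subject to
$$(m_j+\eta)(u_j-y_j)^2+(m_a+\eta)(u_a-y_a)^2\le\rho^3 .$$
Then $\mathcal E(u)\le1$, and $u$ is bounded independently of $T$ and the run. Define $b,M>0$ by $m_j+\eta=\rho b$ and $m_a+\eta=\rho M$. The maximum is
$$u_j-u_a=-y_a+\rho\sqrt{1/b+1/M}. \tag{9}$$

**Regret.** The run plays $a$ in all but $o(T)$ rounds. Uniformly over runs, therefore,
$$\frac{R_T(\varepsilon u)}{sN}\ge\sum_iw_im_i+2(u_j-u_a)-o(1).$$
Put $\beta=2\alpha\le2\sqrt w\le1$. By (7)–(9),
$$\frac{R_T(\varepsilon u)}{sN}\ge V(1-\rho)+\rho H-\beta\rho\log\frac{5+\eta}\rho-\eta-o(1), \tag{10}$$
where
$$H=(1-\overline w)b+2\sqrt{1/b+1/M}+\beta\log M .$$

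By Cauchy–Schwarz, $\sqrt{1/b+1/M}\ge\sqrt{(1-\beta)/b}+\sqrt{\beta/M}$. Minimizing separately over $b$ and $M$ gives
$$(1-\overline w)b+2\sqrt{(1-\beta)/b}\ge3\big((1-\overline w)(1-\beta)\big)^{1/3}\ge3-3\overline w-3\beta,$$
$$2\sqrt{\beta/M}+\beta\log M\ge2\beta+\beta\log(1/\beta).$$
Also $2\sqrt w\,(1-\psi/6)\le\beta\le2\sqrt w$, so
$$\beta\log(1/\beta)\ge\tfrac\beta2\log(1/w)-\beta\log2\ge\psi-\psi^2/6-\beta\log2 .$$
Together these show $H\ge V-3\overline w-\psi^2/6-\beta(1+\log2)$. Substitute this in (10), and use $\rho\le1$ and $\rho\log(1/\rho)\le1/\mathrm e$:
$$\frac{R_T(\varepsilon u)}{sN}\ge V-3\overline w-\frac{\psi^2}6-\beta\Big(1+\frac1{\mathrm e}+\log(10+2\eta)\Big)-\eta-o(1).$$

Since $\sqrt w\log^2(1/w)\le16/\mathrm e^2$, we have $\psi^2/6\le0.37\sqrt w$. Also $\beta(1+1/\mathrm e+\log10)\le7.35\sqrt w$. For small enough fixed $\eta$ and all large $T$, the right side is therefore at least $v$.

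Lemma 10 gives $\liminf\mathcal R_T^{\rm com}/(\bar c^{1/3}U_T)\ge\lambda^{1/3}v$. Letting $\lambda\uparrow1$ completes the proof. $\square$
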